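# QUADRATIC CONVERGENCE OF NEWTON'S METHOD FOR ALMOST EVERY LINEAR PERTURBATION OF A SMOOTH SEMI-INFINITE MINIMAX PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polak, Mayne and Higgins proved that their Newton method for strongly convex semi-infinite minimax problems converges with Q-rate at least 3/2. Suppose that the data are $C^\infty$ on $\mathbb R^n\times[0,1]^d$, and subtract a linear term $\langle v,x\rangle$ from the cost. We show that the same method then converges Q-quadratically for all $v$ outside a set of Hausdorff dimension at most $n-1$, and that this dimension is attained. For almost every $v$, data of class $C^k$ with $k>6d(n+1)+3$ suffice. Nothing is assumed about the maximizers or the multipliers.

Convexity can be dropped in the local theory: for $C^\infty$ data and almost every $v$, the method based on Taylor models of degree $p\ge2$ has Q-rate at least $p$ at every local minimizer. Some additional smoothness is necessary, since under the original hypotheses the rate can be exactly 3/2 for almost every $v$.

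## KEY WORDS

Newton's method, semi-infinite minimax problems, quadratic convergence, linear perturbations, quantitative Sard theorem.

## 1. INTRODUCTION

This paper has two aims. The first is to prove a stability estimate for smooth max functions that holds under almost every linear perturbation, however degenerate the maximizers may be. The second is to use this estimate to raise the rate of convergence of Newton's method on the perturbed problems from 3/2 to 2.

In [14], Polak, Mayne and Higgins extended Newton's method to the minimization of

$$\psi(x)=\max_{1\le j\le q}\ \max_{t\in[0,1]^d}\phi^j(x,t),\tag{1.1}$$

with $d=1$ and each $\phi^j(\cdot,t)$ strongly convex. Their method minimizes the maximum of the quadratic Taylor models. Comparing the cubic model error with the quadratic growth of $\psi$, they obtained the Q-rate 3/2. Polak, Qi and Sun [15] obtained the same rate for generalized minimax problems. For models of degree $p$, the comparison gives the exponent $(p+1)/2$. This exponent appears in the recent work of Gebken and Ulbrich [10, Lemma 3.2], who use a weaker oracle.

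Finitely constrained versions of the method were studied in [1, 9], and a quadratic rate for convex programs was proved in [9]. For semi-infinite problems, the classical route to a quadratic rate is local reduction, which requires finitely many nondegenerate maximizers [11]. That requirement is generic when the functions $\phi^j$ may be perturbed freely [19], but such perturbations destroy whatever structure the model has. Without conditions on the maximizers, 3/2 is the best published rate for the method of [14] that we know.

We keep the functions $\phi^j$ fixed and minimize $\psi(x)-\langle v,x\rangle$, with $v\in\mathbb R^n$. This perturbation does not change the maximizers at any $x$, and so it need not remove degeneracy. For instance, if

$$\phi(x,t)=f(x)-(2t-1-\tfrac12\sin x)^4,\qquad x\in\mathbb R,\tag{1.2}$$

then $\phi_{tt}=0$ at the maximizer for every $x$, whatever $v$ may be.

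Generic linear perturbations were studied by Drusvyatskiy and Lewis [7] for lower-$C^2$ functions, and by Drusvyatskiy, Ioffe and Lewis [6] for semi-algebraic functions. The results of [6] for composite problems also perturb the inner map. Sard theorems for the critical values of functions such as (1.1) are given in [2]. However, no property of $\psi$ alone can give the rate that we seek: Section 5 contains an example in which $\psi(x)=x^2/2$ and the rate is 3/2 for almost every $v$. Our proof works with the functions $\phi^j$ themselves. It borrows Yomdin's technique [18] of replacing smooth functions by Taylor polynomials on small cells, and applies it to *pairs* of approximately stationary points.

The results are as follows.

*(i)* For strongly convex $C^k$ data with $k>6d(n+1)+3$, the local and global methods of [14] converge Q-quadratically for almost every $v$. For $C^\infty$ data, the exceptional set has dimension at most $n-1$.

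*(ii)* Without convexity, if $k>(p+1)(2d(n+1)+1)$, then for almost every $v$ the local method of degree $p\ge2$ has Q-rate at least $p$ at every local minimizer.

*(iii)* The bound $n-1$ cannot be lowered, and the smoothness required in *(i)* must grow at least linearly with $d$.

Section 2 treats the local method and Section 3 the global one. Section 4 gives discretization and truncation rules that preserve the quadratic rate, under a uniform Lipschitz condition in $t$. The examples proving *(iii)* are in Section 5, and Section 6 contains concluding remarks.

## 2. THE LOCAL NEWTON METHOD

Let $n,d,q\ge1$ and $T\triangleq\{1,\dots,q\}\times[0,1]^d$. For $\tau=(j,t)\in T$, write $\phi(x,\tau)\triangleq\phi^j(x,t)$. With $\psi$ as in (1.1), consider the problems

$$\mathbf P(v):\quad\min_{x\in\mathbb R^n}\psi_v(x),\qquad\psi_v(x)\triangleq\psi(x)-\langle v,x\rangle.\tag{2.1}$$

Each result will state which of the following hypotheses it uses.

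**Assumption 2.1:** The functions $\phi^j$ are of class $C^k$ on a neighborhood of $\mathbb R^n\times[0,1]^d$, where $4\le k\le\infty$.

**Assumption 2.2:** The functions $\phi$, $\nabla_x\phi$ and $\phi_{xx}$ are continuous, and there are constants $m,M,L>0$ such that, for all $x,y,\tau$,

$$mI\preceq\phi_{xx}(x,\tau)\preceq MI,\qquad\|\phi_{xx}(x,\tau)-\phi_{xx}(y,\tau)\|\le L\|x-y\|.$$

Assumption 2.2 is the basic hypothesis of [14]. Throughout, we set

$$\sigma\triangleq2d(n+1)+1,$$

with $\sigma/k=0$ when $k=\infty$. Superscripts on vectors denote coordinates, and $\dim$ denotes Hausdorff dimension. The letter $K$ stands for positive constants that may change from line to line.

Fix an integer $p\ge2$. Let $\hat\phi(x\mid y,\tau)$ be the Taylor polynomial of degree $p$ of $\phi(\cdot,\tau)$ about $y$, evaluated at $x$, and let

$$\hat\psi_v(x\mid y)\triangleq\max_{\tau\in T}\hat\phi(x\mid y,\tau)-\langle v,x\rangle.\tag{2.2}$$

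The generalized gradient $\partial$ of any of these max functions is the convex hull of the gradients of the active functions [4]. A point is *stationary* if this set contains zero. Thus $y$ is stationary for $\hat\psi_v(\cdot\mid y)$ exactly when it is stationary for $\psi_v$.

**Algorithm 2.1 (Local Newton Method of degree $p$).**

*Data:* $x_0\in\mathbb R^n$.

*Step 0:* Set $i=0$.

*Step 1:* Let $x_{i+1}$ be a stationary point of $\hat\psi_v(\cdot\mid x_i)$ nearest to $x_i$.

*Step 2:* Increase $i$ by one and return to Step 1. □

Whenever Assumption 2.2 is used, we take $p=2$. Then $\hat\psi_v(\cdot\mid y)$ has a single stationary point, its minimizer $A_v(y)$, and Algorithm 2.1 is the local method of [14]. Also, $\mathbf P(v)$ has a unique solution $x(v)$, which is Lipschitz in $v$ with constant $1/m$. We first record the estimate of [14] in a form that is uniform in $v$.

**Proposition 2.1:** Suppose that Assumption 2.2 holds and that $e\triangleq\|y-x(v)\|\le m/(4L)$. Then

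$$\|A_v(y)-x(v)\|\le\sqrt{3L/m}\;e^{3/2}\le e.\tag{2.3}$$

**Proof:** We may assume that $e>0$. The model error at $x$ is at most $L\|x-y\|^3/6$. Hence, for $\|x-x(v)\|\le e$,

$$\hat\psi_v(x\mid y)-\hat\psi_v(x(v)\mid y)\ge\tfrac m2\|x-x(v)\|^2-\tfrac{3L}2e^3.$$

The right side is positive when $\|x-x(v)\|=e$. By convexity, $A_v(y)$ lies inside this sphere. Setting $x=A_v(y)$ gives (2.3). □

This proof uses only function values. A maximizer of the model is also nearly stationary in $t$ for the true function, and we shall exploit this. For $\delta\ge0$, let $T_\delta(x)$ be the set of $\tau=(j,t)\in T$ such that

$$\phi(x,\tau)\ge\psi(x)-\delta,\qquad\Big|\frac{\partial\phi}{\partial t^a}(x,\tau)\Big|\le\delta\quad\text{for every }a\text{ with }0<t^a<1,\tag{2.4a}$$

and let

$$G_\delta(x)\triangleq\operatorname{co}\{\nabla_x\phi(x,\tau)\mid\tau\in T_\delta(x)\}.\tag{2.4b}$$

These sets increase with $\delta$, and $G_0(x)=\partial\psi(x)$.

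**Lemma 2.1:** Suppose that Assumption 2.1 holds with $k\ge p+2$. Let $Q\subset\mathbb R^n$ be a compact cube, and let $L_p$ be a common Lipschitz constant on $Q$ of the derivatives $D_x^p\phi(\cdot,\tau)$. There is a $K_0>0$ such that, whenever $x,y\in Q$ and $x$ is stationary for $\hat\psi_v(\cdot\mid y)$, there is a vector $w$ with

$$w\in G_{K_0\|x-y\|^{p+1}}(x),\qquad\|w-v\|\le\frac{L_p}{p!}\|x-y\|^p.\tag{2.5}$$

**Proof:** By stationarity, $v$ is a convex combination $\sum\mu_\nu\nabla_x\hat\phi(x\mid y,\tau_\nu)$, in which each $\tau_\nu$ maximizes $\hat\phi(x\mid y,\cdot)$. Apply Taylor's theorem in $x$ to $\phi$ and to each $\partial\phi/\partial t^a$. For a suitable $K_0$, the difference $\hat\phi-\phi$ and its first partial derivatives in $t$ are then bounded by $\frac12K_0\|x-y\|^{p+1}$.

At a maximizer, $\partial\hat\phi/\partial t^a=0$ whenever $0<t^a<1$. Hence each $\tau_\nu$ satisfies (2.4a) with $\delta=K_0\|x-y\|^{p+1}$. Take $w=\sum\mu_\nu\nabla_x\phi(x,\tau_\nu)$. Taylor's theorem for $\nabla_x\phi$ gives the bound on $\|w-v\|$. □

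The next lemma is a square-root estimate of Brøndsted–Rockafellar type [3].

**Lemma 2.2:** Suppose that Assumption 2.1 holds and that $\phi_{xx}\succeq mI$ on $Q\times T$, where $Q$ is a compact cube and $m>0$. Let $X(u)$ be the minimizer of $\psi_u$ over $Q$. Then $X$ is Lipschitz with constant $1/m$. Moreover, if $x\in Q$ and $u\in G_\delta(x)$, then

$$\|x-X(u)\|\le\sqrt{2\delta/m},\qquad0\le\psi_u(x)-\psi_u(X(u))\le\delta.\tag{2.6}$$

**Proof:** Adding the quadratic growth inequalities for $\psi_u$ and $\psi_{u'}$ on $Q$ gives

$$m\|X(u)-X(u')\|^2\le\langle u-u',X(u)-X(u')\rangle,$$

which proves the first assertion. Next, average the strong convexity inequalities at $x$ of the functions that represent $u$ in (2.4b). This yields

$$\psi_u(z)\ge\psi_u(x)-\delta+\tfrac m2\|z-x\|^2,\qquad z\in Q.$$

The choice $z=X(u)$ gives (2.6). □

We will show that, for most $u$, the exponent 1/2 in (2.6) can be increased. We need three published facts. Let $W\subset\mathbb R^n\times\mathbb R^{n'}$ be semi-algebraic, and let $S$ be its projection on $\mathbb R^n$. In (F1) and (F2), "bounded" means bounded in terms of $n+n'$ and of the number and degrees of the polynomials describing $W$, independently of their coefficients.

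**(F1)** The boundary of $S$ lies in the zero set of a nonzero polynomial of bounded degree.

**(F2)** Suppose that $S$ contains a segment, parametrized affinely by $u(s)$. After a bounded number of points are deleted, the parameter interval splits into open intervals, on each of which there is a $C^1$ map $z(s)$ with monotone coordinates such that $(u(s),z(s))\in W$.

**(F3)** Let $Y\subset\mathbb R^n$ be the zero set of a nonzero polynomial of degree at most $D$. The points of a ball of radius $R$ that lie within distance $\varepsilon$ of $Y$ form a set of volume at most $K(n,D)\,\varepsilon R^{n-1}$.

Fact (F1) follows from the Tarski–Seidenberg theorem. Fact (F2) follows from definable choice, the $C^1$ monotonicity theorem and uniform finiteness, with the coefficients and the segment treated as parameters. For these see [5, Chapters 2, 3, 6, 7]. Fact (F3) is Wongkew's theorem [17] when $\varepsilon\le R$, and is trivial otherwise.

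**Lemma 2.3:** Suppose that the hypotheses of Lemma 2.2 hold with $k<\infty$, and let $1/2<\gamma\le1-1/k$. For $0<\delta\le1$, set $\ell\triangleq\delta^{1-\gamma}$ and

$$B_\delta\triangleq\{u\mid u\in G_\delta(x)\cap G_\delta(x')\text{ for some }x,x'\in Q\text{ with }\|x-x'\|\ge\delta^\gamma\}.\tag{2.7}$$

Then $B_\delta$ can be covered by at most $K\delta^{-\sigma/k}\ell^{1-n}$ balls of radius $\ell$, where $K$ does not depend on $\delta$.

**Proof:** Let $r\triangleq\delta^{1/k}$, so that $\ell\le r\le1$.

*(a) Localization.* The sets $B_\delta$ lie in a fixed bounded set, which we cover by at most $Kr^{-n}$ balls $U$ of radius $r$. We also divide $T$ into at most $Kr^{-d}$ cells $\{j\}\times C$, where $C\subset[0,1]^d$ is a closed cube of side at most $r$.

Let $u\in B_\delta$, with $x,x'$ as in (2.7). By Carathéodory's theorem,

$$u=\sum_{\nu=0}^n\mu_\nu\nabla_x\phi^{j_\nu}(x,t_\nu)=\sum_{\nu=0}^n\mu'_\nu\nabla_x\phi^{j'_\nu}(x',t'_\nu),$$

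where $\mu,\mu'$ belong to the unit simplex $\Sigma\subset\mathbb R^{n+1}$, $(j_\nu,t_\nu)\in T_\delta(x)$, and $(j'_\nu,t'_\nu)\in T_\delta(x')$. Assign to $u$ a *label* consisting of

- a ball $U$ that contains $u$;
- cells $\{j_\nu\}\times C_\nu$ and $\{j'_\nu\}\times C'_\nu$ that contain these $2(n+1)$ indices;
- a coordinate $l$ with $|x^l-x'^l|\ge\delta^\gamma/\sqrt n$.

There are at most $Kr^{-n-2d(n+1)}$ labels. Fix one of them, and let $\bar x$ be the value of $X$ at the center of $U$. If $u$ has this label, Lemma 2.2 shows that $x$ and $x'$ lie within distance $r/m+\sqrt{2\delta/m}\le Kr$ of $\bar x$.

*(b) Passage to polynomials.* Let $P_\nu$ be the Taylor polynomial of degree $k-1$ of $\phi^{j_\nu}$, in both variables, about $\bar x$ and the center of $C_\nu$. Define $P'_\nu$ likewise. At the points in (a), these polynomials reproduce values with error at most $Kr^k=K\delta$, and first derivatives with error at most $K\delta/r$. Put

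$$\Lambda\triangleq\sum_\nu\mu_\nu P_\nu(x,t_\nu)-\langle u,x\rangle,\qquad\Lambda'\triangleq\sum_\nu\mu'_\nu P'_\nu(x',t'_\nu)-\langle u,x'\rangle.$$

By (2.4a) and (2.6), both numbers are within $K\delta$ of $\psi_u(X(u))$. Consequently there is a $K_1$, independent of $\delta$ and of the label, such that for all $\nu$ and $a$,

$$\|x-\bar x\|\le K_1r,\qquad\mu\in\Sigma,\qquad t_\nu\in C_\nu,\tag{2.8a}$$

$$\Big\|\sum_\nu\mu_\nu\nabla_xP_\nu(x,t_\nu)-u\Big\|\le K_1\delta/r,\tag{2.8b}$$

$$t_\nu^a\in\{0,1\}\quad\text{or}\quad\Big|\frac{\partial P_\nu}{\partial t^a}(x,t_\nu)\Big|\le K_1\delta/r,\tag{2.8c}$$

$$|P_\nu(x,t_\nu)-P_0(x,t_0)|\le K_1\delta.\tag{2.8d}$$

The primed variables satisfy the same four conditions, and

$$u\in U,\qquad|\Lambda-\Lambda'|\le K_1\delta,\qquad|x^l-x'^l|\ge\delta^\gamma/\sqrt n.\tag{2.8e}$$

Let $W$ be the set of *all* tuples $(u,x,\mu,(t_\nu),x',\mu',(t'_\nu))$ that satisfy these conditions, and let $S\subset U$ be its projection on the $u$-space. Then $S$ contains every point of $B_\delta$ with the given label. The number and degrees of the polynomials describing $W$ are bounded in terms of $n,d,k$ alone.

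*(c) $S$ contains no long segment parallel to the $l$-th axis.* Suppose that $S$ contains such a segment $u(s)$, of length $b$, parametrized by $s=u^l$. By (F2), over some open interval $J$ of length at least $b/K$, the segment lifts to a $C^1$ curve in $W$ with monotone coordinates. By monotonicity and (2.8a),

$$\int_J\Big(\|\dot x\|+\sum_\nu\|\dot t_\nu\|\Big)ds\le Kr,\qquad\int_J\sum_\nu|\dot\mu_\nu|\,ds\le n+1.\tag{2.9a}$$

Since $\sum\dot\mu_\nu=0$, differentiation along the curve gives

$$\dot\Lambda+x^l=\Big\langle\sum_\nu\mu_\nu\nabla_xP_\nu-u,\dot x\Big\rangle+\sum_{\nu,a}\mu_\nu\frac{\partial P_\nu}{\partial t^a}\dot t_\nu^a+\sum_\nu\dot\mu_\nu(P_\nu-P_0),\tag{2.9b}$$

where each $P_\nu$ is evaluated at $(x,t_\nu)$. If $t_\nu^a(s)\in\{0,1\}$, then $s$ is an extremum of $t_\nu^a$, so that $\dot t_\nu^a(s)=0$. Therefore (2.8b–d) and (2.9a) imply that

$$\int_J|\dot\Lambda+x^l|\,ds\le K\delta.$$

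The same bound holds for the primed variables. Since $|\Lambda-\Lambda'|\le K_1\delta$ throughout $J$, subtraction gives

$$\Big|\int_J(x^l-x'^l)\,ds\Big|\le K\delta.$$

By (2.8e) and continuity, the integrand has constant sign and absolute value at least $\delta^\gamma/\sqrt n$. Hence $b\le K\delta^{1-\gamma}=K\ell$.

*(d) Counting.* By (c), every point of $S$ is within distance $K\ell$ of the boundary of $S$, and hence of the zero set $Y$ given by (F1). Choose a maximal $\ell$-separated subset of $S$. The open balls of radius $\ell/2$ about its points are disjoint. They lie within distance $K\ell$ of $Y$, and in a single ball of radius $2r$. By (F3), their number is at most $K(r/\ell)^{n-1}$. The concentric balls of radius $\ell$ cover $S$. Summing over the labels, we obtain at most

$$Kr^{-n-2d(n+1)}(r/\ell)^{n-1}=Kr^{-\sigma}\ell^{1-n}$$

balls, as claimed. □

We now remove convexity, using Minty's parametrization [13] as in [7]. For each integer $R\ge1$, let $Q_R\triangleq[-R,R]^n$, and choose $\kappa_R\ge0$ such that $\phi_{xx}+\kappa_RI\succeq I$ on $Q_R\times T$. Adding $\frac12\kappa_R\|x\|^2$ to $\phi$ leaves $T_\delta(x)$ unchanged and translates $G_\delta(x)$ by $\kappa_Rx$. Let $X_R$ and $B_{R,\delta}$ be the objects of Lemmas 2.2 and 2.3 for these modified data, and put

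$$H_R(u)\triangleq u-\kappa_RX_R(u).$$

The map $H_R$ is Lipschitz. By (2.6) with $\delta=0$,

$$X_R(w+\kappa_Rx)=x\quad\text{and}\quad H_R(w+\kappa_Rx)=w\qquad\text{if }x\in Q_R,\ w\in\partial\psi(x).\tag{2.10}$$

Call a stationary point $x^*$ of $\psi_v$ *subregular, with modulus $c>0$,* if

$$\|x-x^*\|\le c\|w-v\|\quad\text{for all }(x,w)\text{ near }(x^*,v)\text{ with }w\in\partial\psi(x).\tag{2.11}$$

Under Assumption 2.2, $x(v)$ is subregular with modulus $1/m$ for every $v$. The next lemma is essentially known (see [12] for the first part and [8] for the second), and we include its short proof.

**Lemma 2.4:** Suppose that Assumption 2.1 holds.

*(a)* For almost every $v$, all stationary points of $\psi_v$ are subregular.

*(b)* If a local minimizer $x^*$ of $\psi_v$ is subregular with modulus $c$, then $\psi_v(z)\ge\psi_v(x^*)+\|z-x^*\|^2/(8c)$ for all $z$ near $x^*$.

**Proof:** *(a)* Consider the points at which $H_R$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula, their image under $H_R$ is a null set. Let $v$ avoid these null sets for all $R$, and let $x^*$ be stationary for $\psi_v$. Choose $R$ with $x^*\in\operatorname{int}Q_R$, and put $u^*=v+\kappa_Rx^*$. By (2.10), $H_R(u^*)=v$, so that $H_R$ has a nonsingular derivative at $u^*$. Thus, for some $c$ and all $u$ near $u^*$,

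$$\|X_R(u)-x^*\|\le\|u-u^*\|\le c\|H_R(u)-v\|.$$

In view of (2.10), this proves (2.11).

*(b)* Suppose that the inequality fails at points $z$ arbitrarily near $x^*$, and put $e=\|z-x^*\|>0$. Ekeland's variational principle gives $x$ and $w\in\partial\psi(x)$ with $\|x-z\|\le e/2$ and $\|w-v\|\le e/(4c)$. Then (2.11) gives $e/2\le e/4$, which is impossible. □

The following is the stability estimate announced in the introduction.

**Proposition 2.2:** Let $1/2<\gamma<1$, and suppose that Assumption 2.1 holds with $k>\sigma/(1-\gamma)$. There is a set $E_\gamma\subset\mathbb R^n$, satisfying

$$\dim E_\gamma\le n-1+\frac{\sigma}{k(1-\gamma)},\tag{2.12a}$$

with the following property. Let $v\notin E_\gamma$, and let $x^*$ be a subregular stationary point of $\psi_v$, with modulus $c$. Then there are $\rho,K>0$ such that, for all sufficiently small $\delta>0$,

$$\|x-x^*\|\le c\|w-v\|+K\delta^\gamma\tag{2.12b}$$

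whenever $\|x-x^*\|\le\rho$, $w\in G_\delta(x)$ and $\|w-v\|\le\sqrt\delta$.

**Proof:** Let $\delta_i=2^{-i}$ and $\ell_i=\delta_i^{1-\gamma}$. Let $Z_R$ be the set of points that lie within distance $\ell_i$ of $B_{R,\delta_i}$ for infinitely many $i$, and define

$$E_\gamma\triangleq\bigcup_RH_R(Z_R).$$

If $k<\infty$, Lemma 2.3 covers the $\ell_i$-neighborhood of $B_{R,\delta_i}$ by at most $K\delta_i^{-\sigma/k}\ell_i^{1-n}$ balls of radius $2\ell_i$. The series $\sum_i\delta_i^{-\sigma/k}\ell_i^{1-n+s}$ converges whenever $s$ exceeds the right side of (2.12a). For such $s$, the $s$-dimensional Hausdorff measure of $Z_R$ is therefore zero. Since the maps $H_R$ are Lipschitz, (2.12a) follows. If $k=\infty$, we apply this argument with arbitrarily large finite $k$; the set $E_\gamma$ does not depend on $k$.

Now let $v$ and $x^*$ be as stated. Choose $R$ with $x^*\in\operatorname{int}Q_R$, and write $\kappa=\kappa_R$. By (2.10), the point $u^*\triangleq v+\kappa x^*$ is not in $Z_R$. Given $x$ and $w$, put

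$$u=w+\kappa x,\qquad x'=X_R(u),\qquad w'=u-\kappa x'=w+\kappa(x-x').$$

If $\rho$ is small, then $x\in Q_R$, and Lemma 2.2 gives $\|x-x'\|\le\sqrt{2\delta}$. Hence, for small $\rho$ and $\delta$, the point $x'$ is interior to $Q_R$, so that $w'\in\partial\psi(x')$, and (2.11) applies to $(x',w')$. Thus

$$\|x-x^*\|\le c\|w-v\|+(1+c\kappa)\|x-x'\|.\tag{2.13}$$

In particular, $\|x-x^*\|$ and $\|u-u^*\|$ are at most $K\sqrt\delta$.

Choose $i$ with $\delta\le\delta_i<2\delta$. Since $1-\gamma<1/2$, we have $\|u-u^*\|\le\ell_i$ for small $\delta$. Since $u^*\notin Z_R$, it follows that $u\notin B_{R,\delta_i}$ for small $\delta$. But $u$ belongs both to $G_{\delta_i}(x)+\kappa x$ and to $G_{\delta_i}(x')+\kappa x'$. Therefore $\|x-x'\|<\delta_i^\gamma$, and (2.13) gives (2.12b). □

We can now prove the main results. The first requires no convexity.

**Theorem 2.1:** Let $p\ge2$, and suppose that Assumption 2.1 holds with $k>(p+1)\sigma$. There is a set $E\subset\mathbb R^n$, satisfying

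$$\dim E\le n-1+(p+1)\sigma/k<n,\tag{2.14a}$$

with the following property. Let $v\notin E$, and let $x^*$ be a subregular local minimizer of $\psi_v$, with modulus $c$. For all $y$ near $x^*$, the model $\hat\psi_v(\cdot\mid y)$ has a stationary point nearest to $y$, and every such point $x$ satisfies

$$\|x-x^*\|\le\Big(\frac{cL_p}{p!}+o(1)\Big)\|y-x^*\|^p\qquad\text{as }y\to x^*.\tag{2.14b}$$

Here $L_p$ is as in Lemma 2.1, for any cube centered at $x^*$.

Consequently, for almost every $v$, Algorithm 2.1 is locally well defined and locally convergent, with Q-rate at least $p$, at **every** local minimizer of $\psi_v$.

**Proof:** Let $E$ be the intersection of the sets $E_\gamma$ over $p/(p+1)<\gamma<1-\sigma/k$. Letting $\gamma$ decrease to $p/(p+1)$ in (2.12a) gives (2.14a). Given $v\notin E$, fix a $\gamma$ in this range with $v\notin E_\gamma$.

Let $e=\|y-x^*\|$. If $e=0$, then $x=x^*$. If $e>0$ is small, Lemma 2.4(b) and Taylor's theorem give

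$$\hat\psi_v(z\mid y)-\hat\psi_v(x^*\mid y)\ge e^2/(8c)-Ke^{p+1}>0\qquad\text{for }\|z-x^*\|=e.$$

Hence the model has a local minimizer inside this sphere. Its stationary points form a closed set. A nearest one $x$ therefore exists, and $\|x-y\|\le2e$.

Put $\delta=K_0(2e)^{p+1}$, and let $w\in G_\delta(x)$ be given by Lemma 2.1. Since $p>(p+1)/2$, we have $\|w-v\|\le\sqrt\delta$ for small $e$. By Proposition 2.2,

$$\|x-x^*\|\le\frac{cL_p}{p!}\|x-y\|^p+Ke^{(p+1)\gamma}.$$

The last term is $o(e^p)$. Thus $\|x-x^*\|=O(e^p)$ and $\|x-y\|=(1+o(1))e$, which proves (2.14b). Near $x^*$, each step therefore at least halves the error. The final assertion now follows from Lemma 2.4(a). □

In the strongly convex case, subregularity holds for every $v$, and we can also control the error constant on a ball of fixed radius. Let

$$C(v)\triangleq\sup\Big\{\frac{\|A_v(y)-x(v)\|}{\|y-x(v)\|^2}\ \Big|\ 0<\|y-x(v)\|\le\frac m{4L}\Big\}.$$

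**Theorem 2.2:** Suppose that Assumptions 2.1 and 2.2 hold, with $k>3\sigma$.

*(a)* There is a set $E$, with $\dim E\le n-1+3\sigma/k$, such that for all $v\notin E$ we have $C(v)<\infty$ and

$$\limsup_{y\to x(v)}\frac{\|A_v(y)-x(v)\|}{\|y-x(v)\|^2}\le\frac L{2m}.\tag{2.15a}$$

*(b)* For every ball $V\subset\mathbb R^n$ there is a $K$ such that

$$\operatorname{vol}\{v\in V\mid C(v)>s\}\le Ks^{-2(1-3\sigma/k)},\qquad s\ge1.\tag{2.15b}$$

**Proof:** *(a)* Apply Theorem 2.1 with $p=2$, $c=1/m$ and $L_2=L$ to obtain (2.15a). Together with (2.3), this gives $C(v)<\infty$.

*(b)* Choose a cube $Q$ that contains the ball of radius $m/(4L)$ about $x(w)$ for every $w$ within distance 1 of $V$. Apply Lemma 2.3 with $\gamma=2/3$ and $\delta=8^{-i}$. It shows that the $2^{-i}$-neighborhood $V_i$ of $B_{8^{-i}}$ has volume at most $K2^{-i(1-3\sigma/k)}$.

Let $i_0$ be large, and let $v\in V\setminus\bigcup_{i\ge i_0}V_i$. Take $y$ with $0<e\triangleq\|y-x(v)\|\le m/(4L)$, and put $x=A_v(y)$. By (2.3), $x\in Q$ and $\|x-y\|\le2e$.

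Suppose first that $8^{-i-1}<K_0(2e)^3\le8^{-i}$ for some $i\ge i_0$. Lemma 2.1 gives a $w\in G_{8^{-i}}(x)$ with

$$\|w-v\|\le2Le^2\le K4^{-i}\le2^{-i}.$$

Hence $w\notin B_{8^{-i}}$. Since $w\in G_0(x(w))$, it follows that

$$\|x-x(v)\|\le\|x-x(w)\|+\|w-v\|/m\le4^{-i}+2Le^2/m\le Ke^2.$$

For all other $y$ we have $e\ge2^{-i_0}/K$, and (2.3) gives $\|x-x(v)\|\le K2^{i_0/2}e^2$.

Thus $C(v)\le K2^{i_0/2}$ for all $v\in V$ outside a set of volume at most $K2^{-i_0(1-3\sigma/k)}$, with $K$ independent of $i_0$. This implies (2.15b). □

**Comment 2.1:** The bound $L/(2m)$ is the classical one for Newton's method applied to a single smooth function. Also, any index set that is a finite union of $C^k$ images of cubes can be written in the form (1.1). Thus the theorems cover data that are piecewise smooth in $t\in[0,1]$, with finitely many fixed breakpoints. With the unit sphere as index set, they also cover the largest eigenvalue of a smooth symmetric matrix function. □

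## 3. THE GLOBAL NEWTON METHOD

The global method of [14] adds an Armijo step size rule to the local method. We leave it unchanged.

**Algorithm 3.1 (Global Newton Method [14]).**

*Data:* $x_0\in\mathbb R^n$ and $\alpha,\beta\in(0,1)$.

*Step 0:* Set $i=0$.

*Step 1:* Compute $h_i=A_v(x_i)-x_i$ and $\theta_i=\hat\psi_v(x_i+h_i\mid x_i)-\psi_v(x_i)$.

*Step 2:* Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that $\psi_v(x_i+\lambda h_i)-\psi_v(x_i)\le\alpha\lambda\theta_i$.

*Step 3:* Set $x_{i+1}=x_i+\lambda_ih_i$, increase $i$ by one, and return to Step 1. □

The step size analysis follows [14]. We give it in a form that also serves in Section 4.

**Lemma 3.1:** Suppose that Assumption 2.2 holds. Define $f$ and $\hat f$ like $\psi_v$ and $\hat\psi_v$, but with the maxima taken over a nonempty compact subset of $T$. Given $x$ and $h$, put $\theta=\hat f(x+h\mid x)-f(x)$, and suppose that

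$$\hat f(x+h\mid x)-\min\hat f(\cdot\mid x)\le-\theta.\tag{3.1}$$

Then $\theta\le-m\|h\|^2/12$. The largest $\lambda\in\{1,\beta,\dots\}$ such that $f(x+\lambda h)-f(x)\le\alpha\lambda\theta$ is at least $\bar\lambda\triangleq\beta(1-\alpha)m/(6M)$. It equals 1 if $\|h\|\le(1-\alpha)m/(2L)$.

**Proof:** Let $x+\bar h$ minimize $\hat f(\cdot\mid x)$. Strong convexity and (3.1) give $\frac m2\|h-\bar h\|^2\le-\theta$ and $\frac m2\|\bar h\|^2\le-2\theta$. Hence $\|h\|^2\le-12\theta/m$. For $0\le\lambda\le1$, convexity of the model and Taylor's theorem give

$$f(x+\lambda h)-f(x)\le\lambda\theta+\min\{M\lambda^2\|h\|^2/2,\ L\lambda^3\|h\|^3/6\}.$$

The step size test is passed whenever the last term is at most $(1-\alpha)\lambda m\|h\|^2/12$. Both claims about $\lambda$ follow. □

**Theorem 3.1:** Suppose that Assumptions 2.1 and 2.2 hold, with $k>3\sigma$, and that $v$ is outside the set $E$ of Theorem 2.2. Then every sequence constructed by Algorithm 3.1 converges to $x(v)$, and

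$$\|x_{i+1}-x(v)\|\le\Big(\frac L{2m}+o(1)\Big)\|x_i-x(v)\|^2.$$

**Proof:** By Lemma 3.1,

$$\psi_v(x_{i+1})\le\psi_v(x_i)-\alpha\bar\lambda m\|h_i\|^2/12.$$

Since $\psi_v$ is strongly convex, $\{x_i\}$ is bounded and $A_v(x_i)-x_i\to0$. Lemma 2.1 gives vectors $w_i\in G_{\delta_i}(A_v(x_i))$ with $\delta_i\to0$ and $w_i\to v$. Lemma 2.2, applied on a sufficiently large cube, then yields

$$\|A_v(x_i)-x(v)\|\le\sqrt{2\delta_i/m}+\|w_i-v\|/m\to0.\tag{3.2}$$

Thus $x_i\to x(v)$. By Lemma 3.1, $\lambda_i=1$ for all large $i$, and (2.15a) applies. □

## 4. IMPLEMENTATION OF THE GLOBAL ALGORITHM

In a computation, $T$ must be discretized and the subproblem can be solved only approximately. We adapt the tests of [14] so that both effects preserve the quadratic rate. The following hypothesis, also made in [14], serves to keep the iterates bounded.

**Assumption 4.1:** The functions $\phi^j(x,\cdot)$ have a Lipschitz constant that is independent of $x$.

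Define $\psi_{v,N}$ and $\hat\psi_{v,N}$ like $\psi_v$ and $\hat\psi_v$, with $t$ restricted to $\{0,1/N,\dots,1\}^d$.

**Algorithm 4.1 (Implementable Global Newton Method).**

*Data:* $x_0\in\mathbb R^n$ and $\alpha,\beta\in(0,1)$.

*Step 0:* Set $i=0$ and $N=1$.

*Step 1:* Double $N$, and compute an $h$ such that

$$\hat\psi_{v,N}(x_i+h\mid x_i)\le\min\hat\psi_{v,N}(\cdot\mid x_i)+N^{-2}.\tag{4.1a}$$

Set $\theta=\hat\psi_{v,N}(x_i+h\mid x_i)-\psi_{v,N}(x_i)$.

*Step 2:* Return to Step 1 unless

$$\theta\le-N^{-2}\quad\text{and}\quad1/N\le\|h\|^2.\tag{4.1b}$$

*Step 3:* Set $h_i=h$ and $N_i=N$. Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\dots\}$ such that $\psi_{v,N}(x_i+\lambda h_i)-\psi_{v,N}(x_i)\le\alpha\lambda\theta$.

*Step 4:* Set $x_{i+1}=x_i+\lambda_ih_i$, increase $i$ by one, and return to Step 1. □

**Comment 4.1:** Condition (4.1a) concerns a finite convex problem and can be certified by a duality gap, as in [14]. The test (4.1b) asks for $N$ of order $\|h\|^{-2}$, whereas the corresponding test in [14], designed for less smooth data, asks for order $\|h\|^{-3}$. The saving comes from the familiar second-order accuracy of grids that include the boundary (cf. [16]). □

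**Lemma 4.1:** Suppose that Assumptions 2.1 and 2.2 hold, and fix $v$. For $x_i$ in a bounded set, every $h$ that satisfies (4.1a) also satisfies

$$\|x_i+h-A_v(x_i)\|\le K/N,\tag{4.2}$$

with $K$ independent of $N$.

**Proof:** The inequalities $\frac m2\|h\|^2-K\|h\|\le\theta\le1$ show that $h$ is bounded. Let $(j,t)$ maximize $\hat\phi(x\mid y,\cdot)$, and let $t'$ be a grid point nearest to $t$. The coordinates of $t$ that equal 0 or 1 are the same in $t'$. The partial derivatives with respect to the other coordinates vanish at $t$. Hence, for $x,y$ in a bounded set,

$$0\le\hat\psi_v(x\mid y)-\hat\psi_{v,N}(x\mid y)\le K/N^2.$$

It follows that $x_i+h$ minimizes $\hat\psi_v(\cdot\mid x_i)$ to within $K/N^2$. Strong convexity gives (4.2). □

**Theorem 4.1:** Suppose that Assumptions 2.1, 2.2 and 4.1 hold, with $k>3\sigma$, and that $v$ is outside the set $E$ of Theorem 2.2. Then the loop in Steps 1 and 2 is finite whenever $x_i\ne x(v)$, and every infinite sequence constructed by Algorithm 4.1 converges Q-quadratically to $x(v)$.

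**Proof:** Let $x_i\ne x(v)$. As $N\to\infty$, Lemma 4.1 shows that $h\to A_v(x_i)-x_i\ne0$. Hence $\theta\to\min\hat\psi_v(\cdot\mid x_i)-\psi_v(x_i)<0$, and (4.1b) eventually holds.

Conditions (4.1a, b) imply (3.1). By Assumption 4.1, $0\le\psi_v-\psi_{v,N}\le K/N$ on $\mathbb R^n$. Since $N_i\ge2^i$, Lemma 3.1 gives

$$\psi_v(x_{i+1})\le\psi_v(x_i)-\alpha\bar\lambda m\|h_i\|^2/12+K2^{-i}.$$

Hence $\{x_i\}$ is bounded and $h_i\to0$. By (4.2), $A_v(x_i)-x_i\to0$, and the argument for (3.2) shows that $e_i\triangleq\|x_i-x(v)\|\to0$.

For large $i$ we have $\lambda_i=1$, so that (4.1b) and (4.2) give

$$\|x_{i+1}-A_v(x_i)\|\le K\|h_i\|^2.$$

By (2.3), $\|h_i\|\le2e_i+K\|h_i\|^2$, and therefore $\|h_i\|\le4e_i$ for large $i$. Consequently $e_{i+1}\le(C(v)+16K)e_i^2$ for large $i$. □

## 5. EXAMPLES

We show that neither the exceptional set nor the additional smoothness can be dispensed with.

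**Proposition 5.1:** For every $n$, there are real analytic data with $q=d=1$, satisfying Assumption 2.2, with the following property. For every $v$ in the hyperplane $v^1=0$, Algorithm 2.1 constructs sequences that converge with Q-rate exactly 9/5. Hence the bound $\dim E\le n-1$ for $k=\infty$ is attained.

**Proof:** Let $f(z)=(z-\sin z)/2$ and

$$\phi(x,t)=\tfrac12\|x\|^2+t^3x^1-tf(x^1),$$

where $t^3$ is the cube of the scalar $t$. Assumption 2.2 holds with $m=L=1/2$ and $M=3/2$. If $v^1=0$, then $x(v)=v$.

Let $y=v-(e,0,\dots,0)$, with $e>0$ small. By separability and (2.3), $A_v(y)=v+(\xi,0,\dots,0)$ with $\xi=O(e^{3/2})$. The quadratic Taylor polynomial $\hat f$ of $f$ about $-e$ then satisfies

$$\hat f(\xi)=-(1+o(1))e^3/12,\qquad\hat f'(\xi)=O(e^2).$$

The function $t\mapsto t^3\xi-t\hat f(\xi)$ is strictly increasing or strictly concave on $[0,1]$, and it has positive slope at 0. It therefore has a unique maximizer $t>0$. Optimality of $\xi$ gives

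$$\xi+t^3=t\hat f'(\xi)=O(te^2).\tag{5.1}$$

Thus $t\to0$ as $e\to0$. The maximizer is therefore interior, and $3t^2\xi=\hat f(\xi)$. This implies that $t^2\ge e^{3/2}/K$, so that (5.1) becomes $\xi=-(1+o(1))t^3$. Eliminating $t$, we get

$$\xi=-(1+o(1))\,36^{-3/5}e^{9/5}.$$

Since $\xi<0$, the same computation applies at every later step. □

**Proposition 5.2:** Let $n=1$ and $q=2$. In each of the following cases there are data that satisfy Assumption 2.2, with $\psi(x)=x^2/2$ and hence $x(v)=v$, and that have the stated properties.

*(a)* Let $d=1$. The data are of class $C^2$, and $\phi,\nabla_x\phi,\phi_{xx}$ are Lipschitz in $t$, uniformly in $x$, so that all the hypotheses of [14] hold. For almost every $v$,

$$\lim_{y\to v}\frac{\log|A_v(y)-v|}{\log|y-v|}=\frac32.$$

*(b)* Let $k\ge2$ be an integer and $d>3k$. The data are of class $C^k$. There is an $r<2$ such that, for almost every $v$, we have $|A_v(y)-v|>|y-v|^r$ for all $y\ne v$ near $v$.

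**Proof:** *(i) A family of functions.* Let

$$\omega_1(u)=(1-\cos u)(2+\sin u),\qquad\omega_2(u)=\omega_1(-u).$$

These functions are nonnegative and vanish exactly on $2\pi\mathbb Z$. They satisfy $\omega_j''(0)=2$, $\omega_1'''(0)=3$ and $\omega_2'''(0)=-3$.

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$ and equals 1 on $[1,\infty)$. For $s\ge1$, let $i=\lfloor s\rfloor$, let $z$ be the fractional part of $2^is$, and put

$$b(s)=i^{-6}4^{-i}\,z\,\chi(i^2z)\,\chi(i^2(1-z)).$$

Then $b$ is nonnegative and $C^\infty$, its zeros are dyadic rationals, and $b''$ is bounded. Furthermore,

$$b(s)\le4^{-i},\qquad|b'(s)|\le Ki^{-4}2^{-i},\tag{5.2a}$$

$$b'(s)=i^{-6}2^{-i}\quad\text{if }\operatorname{dist}(s,2^{-i}\mathbb Z)>i^{-2}2^{-i}.\tag{5.2b}$$

For a parameter $0\le\varepsilon<1/3$, define

$$g(s)=s^{-5}2^{-\varepsilon s},\qquad D_j(x,s)=g(s)[\omega_j(x-s)+b(s)]\ge0.$$

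Fix $c_1>0$ with $c_1\max|\omega_1''|\le1/2$. We shall construct data with the following property.

> **(P)** Every $\phi^j(\cdot,t)$ has the form $x^2/2-c_1\zeta D_j(x,s)$, with $0\le\zeta\le1$ and $s\ge1$. The value $\zeta=0$ occurs, and every pair $(j,s)$ occurs with $\zeta=1$.

Property (P) implies that $\psi(x)=x^2/2$ and that the bounds in Assumption 2.2 hold.

*(ii) The data.* In case (a), take $\varepsilon=0$. Set $\phi^j(x,t)=x^2/2-c_1D_j(x,1/t)$ for $t>0$, and $\phi^j(x,0)=x^2/2$. Since $g(1/t)=t^5$ and $b,b',b''$ are bounded, each derivative of $D_j(x,1/t)$ of order at most two in $t$, and of any order in $x$, is $O(t)$ uniformly in $x$. The stated regularity follows.

In case (b), choose $\varepsilon\in(k/d,1/3)$ and $\varepsilon'\in(1/d,\varepsilon/k)$. For each $i\ge1$, divide $[i,i+1]$ into $2^i$ intervals $J=[s_J,s_J+2^{-i}]$, and assign to each $J$ a cube $C_J\subset\mathbb R^d$ of side $c_22^{-\varepsilon'i}$. The cubes of level $i$ can be packed into one cube of side $2c_22^{-(\varepsilon'-1/d)i}$. These sides are summable. Hence, for small $c_2>0$, all the $C_J$ can be placed in $[0,1]^d$ with disjoint interiors.

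Let $\zeta:\mathbb R^d\to[0,1]$ be a $C^\infty$ function, supported in $(0,1)^d$ and equal to 1 on $[1/3,2/3]^d$. For $t\in C_J$, let $\tilde t\in[0,1]^d$ be the correspondingly rescaled point, and set

$$\phi^j(x,t)=\tfrac12x^2-c_1\zeta(\tilde t)\,D_j\big(x,\ s_J+2^{-i}\chi(3\tilde t^1-1)\big).$$

Elsewhere, set $\phi^j(x,t)=x^2/2$. Then (P) holds. For $l\le k$, the $l$-th derivative of $b$ on $[i,i+1]$ is $O(i^{2l}2^{li})$. By the chain rule, each derivative of the subtracted term, of order at most $k$ in $t$ and of any fixed order in $x$, is $O(i^{2k}2^{-(\varepsilon-k\varepsilon')i})$. These bounds are summable over the levels $i$, and the supports within a level are disjoint. Hence the data and all their $x$-derivatives are of class $C^k$.

*(iii) The set of parameters $v$.* The points of $[i-1,i+2]$ that lie within distance $2i^{-2}2^{-i}$ of $2^{-i}\mathbb Z$ have measure at most $12i^{-2}$. By the Borel–Cantelli lemma, almost every $v$ has the following two properties:

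- the set $v+2\pi\mathbb Z$ contains no dyadic rational;
- for all large $i$, its points in $[i-1,i+2]$ are farther than $2i^{-2}2^{-i}$ from $2^{-i}\mathbb Z$.

Fix such a $v$, and any $r$ with $\frac32(1+\varepsilon)<r<2$. We claim that

$$|A_v(y)-v|>|y-v|^r\quad\text{for all }y\ne v\text{ near }v.\tag{5.3}$$

This claim proves (b). Together with (2.3), it also proves (a).

*(iv) Proof of (5.3).* Suppose that $|x-v|\le e^r$, where $x=A_v(y)$, along a sequence of points $y$ with $0<e=|y-v|\to0$. Then $h\triangleq x-y$ satisfies $|h|=(1+o(1))e$. Let $\Omega_j(x,s)$ be the quadratic Taylor polynomial of $\omega_j(\cdot-s)$ about $y$, evaluated at $x$. Uniformly in $s$,

$$\Omega_j=\omega_j(x-s)-\omega_j'''(x-s)h^3/6+O(e^4),\tag{5.4a}$$

$$\partial_s\Omega_j=-\omega_j'(x-s)+O(e^3),\qquad\partial_x\Omega_j=\omega_j'(x-s)+O(e^2).\tag{5.4b}$$

Put $F_j(s)=g(s)[\Omega_j(x,s)+b(s)]$.

Choose $a>3/2$ with $a(1+\varepsilon)<r$, and let $s_0$ be the smallest point of $x+2\pi\mathbb Z$ that is at least $a\log_2(1/e)$. Then $b(s_0)=O(e^{2a})=o(e^3)$. For the index $j$ with $\omega_j'''(0)h>0$, (5.4a) gives

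$$F_j(s_0)=-(\tfrac12+o(1))g(s_0)e^3<0.\tag{5.5}$$

By (P), every active index of the model at $x$ therefore has $\zeta=1$ and corresponds to a pair $(j,s)$ that minimizes $F_j(s)$. Consider any such pair. The estimates below are uniform over these pairs.

Let $u\in[-\pi,\pi]$ be congruent to $x-s$ modulo $2\pi$. Since $F_j(s)<0$, (5.4a) shows that $\omega_j(u)$, $b(s)$ and $\Omega_j+b(s)$ are all $O(e^3)$. Hence $u\to0$. Also $s\to\infty$, because a finite limit point of $s$ would be a zero of $b$ in $v+2\pi\mathbb Z$.

Using (5.4a) again, we find that $F_j(s)\ge-(\frac12+o(1))g(s)e^3$. Comparison with (5.5) gives $g(s)\ge(1-o(1))g(s_0)$. Since $g(s)/g(s_0)\le(s_0/s)^5$ for $s\ge s_0$, it follows that $s\le(1+o(1))s_0$. Thus, with $i=\lfloor s\rfloor$,

$$i^{-6}2^{-i}\ \ge\ \eta\triangleq g(s)\,i^{-6}2^{-i}\ \ge\ e^{a(1+\varepsilon)+o(1)},\qquad\text{so that }e^r=o(\eta).\tag{5.6}$$

Now $F_j'(s)=0$, and $g'/g$ is bounded. Hence, by (5.4b),

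$$\omega_j'(u)=b'(s)+O(e^3).\tag{5.7}$$

Since $\omega_j''(0)=2$, (5.2a) and (5.6) imply that $u=O(i^{-4}2^{-i})$. Therefore

$$\operatorname{dist}(s,v+2\pi\mathbb Z)\le|u|+e^r=o(i^{-2}2^{-i}).$$

By the choice of $v$, formula (5.2b) applies at $s$. It now follows from (5.4b), (5.6) and (5.7) that

$$g(s)\,\partial_x\Omega_j(x,s)=(1+o(1))\eta.$$

Since $x$ minimizes the model, $x-v$ is a convex combination of the numbers $c_1g(s)\partial_x\Omega_j(x,s)$ over the active pairs. By (5.6), each of these numbers exceeds $2e^r$ when $e$ is small. This contradicts $|x-v|\le e^r$, and proves (5.3). □

## 6. CONCLUSION

For sufficiently smooth, strongly convex data, the Newton method of Polak, Mayne and Higgins converges quadratically under almost every linear perturbation of the cost, with no condition on the maximizers. The local result extends to nonconvex data, and to models of degree $p$, for which it replaces the exponent $(p+1)/2$ by $p$.

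These theorems do not assert quadratic convergence for an individually prescribed $v$, and Proposition 5.1 shows that they cannot. We have not determined the least smoothness that suffices. For $n=1$, the condition $k>12d+3$ is sufficient, while $2\le k<d/3$ is not, so that linear growth in $d$ is the correct order. Whether the threshold must also grow with $n$ is left open.
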